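\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newtheorem{theo}{Theorem}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\begin{document}

\title{A Short Convergence Proof for Relaxed Architecture Search}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Relaxed architecture search (RARTS) trains two networks and their common architecture by three successive gradient steps on one Lagrangian. Xue, Qi and Xin proved that the Lagrangian descends and that the iterates converge along a subsequence to a critical point. Their proof, like the usual analysis of block gradient methods, rests on a quantitative bound for the decrease in each iteration. In this paper, we prove the full theorem, latency penalty included, from the sign of one directional derivative and one passage to the limit in the manner of Zangwill. We use no quadratic upper bound, no sufficient decrease inequality and no estimate of the increments. The proof is self-contained and covers a larger range of learning rates than the original one.
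\end{abstract}

\section{Introduction}

Neural architecture search selects the structure of a network from data. Differentiable architecture search (DARTS) \cite{darts} describes the candidate structures by continuous parameters, so that they can be learned by gradient steps on a bilevel problem. Its second-order version is expensive, and its first-order version can settle at a point which does not solve that problem. Xue, Qi and Xin \cite{rarts} proposed relaxed architecture search (RARTS) as a first-order alternative with a single objective, called the relaxed Lagrangian.

The theoretical support for RARTS is Theorem 1 of \cite{rarts}. For losses with Lipschitz gradients and small learning rates with nonzero limits, it states that the Lagrangian descends. If the Lagrangian is also lower bounded and coercive, a subsequence of the iterates tends to a critical point. The original proof expands the change of the Lagrangian over a whole iteration, and then has to cancel or absorb the cross terms between three variables. The theory of block gradient methods avoids the cross terms by taking one variable at a time. It still bounds the size of each decrease, deduces that the increments vanish, and recovers the full gradient from partial gradients taken at three different points.

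The {\it main contribution} of this paper is a proof which omits these three stages as well. We run one iteration of the algorithm {\it from the cluster point itself}. That iteration cannot lower the Lagrangian, and so none of its three steps can move. All three partial gradients are then evaluated at the same point, and all three are zero. The principle behind this argument is classical (Section \ref{continuity}); our part is to reduce the RARTS theorem to it.
\begin{itemize}
\item We prove the whole theorem under its original hypotheses, with varying learning rates and with or without latency. The only estimate is the one-line inequality (\ref{slope}).
\item Our bounds on the learning rates are weaker restrictions than those in \cite{rarts}. The descent is strict at every noncritical point, and every cluster point is critical.
\end{itemize}

\section{Related work}

\subsection{Block gradient methods}

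RARTS is a cyclic block gradient method, and its subsequential convergence is within the reach of the existing theory of such methods. The shortest earlier proofs known to us follow the {\it sufficient decrease} scheme of Beck and Tetruashvili \cite{bt}, which was developed for nonconvex and nonsmooth problems in \cite{palm,xuyin,cai}. A quadratic upper bound shows that each step gains a fixed multiple of its squared length. Summing the gains shows that the increments tend to zero, and a further argument turns this into stationarity. These stages appear as Lemma 2.1, Proposition 2.2 and Theorem 2.3 of Xu and Yin \cite{xuyin}. Dividing the iteration into its block steps, as we also do, is standard in this literature.

Razaviyayn, Hong and Luo \cite[Theorem 2]{bsum} avoid the summation. They regard each step as the minimization of a fixed surrogate which lies above the objective; for a gradient step this is again the quadratic upper bound. They then use uniqueness of the surrogate minimizers to show that the intermediate iterates have the same limit. Table \ref{compare} lists what each approach needs. The cited works treat more general problems, and the sufficient decrease scheme also yields complexity bounds. Our argument gives no such bounds, and the theorem of \cite{rarts} asserts none.

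\begin{table}[t]
\centering
\caption{Ingredients of the proofs when applied to the RARTS iteration.}\label{compare}
\begin{tabular}{lcccc}
\toprule
Ingredient & Original \cite{rarts} & Sufficient decrease \cite{bt,palm,xuyin,cai} & Surrogates \cite{bsum} & This paper\\
\midrule
Cross terms between variables & yes & no & no & no\\
Quadratic upper bound & yes & yes & yes & no\\
Uniform constant in the decrease & yes & yes & no & no\\
Proof that successive points merge & yes & yes & yes & no\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Strict descent and continuity}\label{continuity}

If a continuous map strictly lowers a continuous function outside some set, then the cluster points of its orbits lie in that set. This idea is due to Zangwill \cite{zangwill} and Polak \cite{polak}; see also Meyer \cite{meyer} and the invariance principle of LaSalle \cite{lasalle}. Its use for coordinate descent with exact line searches is textbook material \cite{luenberger}, and our comparison (\ref{limit}) is close to the one in the proof of \cite[Theorem 1]{bsum}. We apply the idea to a whole cycle of gradient steps, with the learning rates as an additional argument of the map. The inequality (\ref{slope}) which makes this possible is the first line of the usual proof of the quadratic upper bound \cite{bertsekas}; only its sign matters here. None of these works is invoked in the proof.

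\section{Methodology}

We first recall the objective and the algorithm of \cite{rarts}. We then prove the convergence theorem and illustrate it on a quadratic model.

\subsection{Data splitting and network splitting}

The data are divided into a training part and a validation part, with losses $L_t$ and $L_v$. Each part has its own network weights, $w$ and $y$ respectively, while the architecture parameter $\alpha$ is common to both. All variables lie in finite dimensional Euclidean spaces, and we write $x=(y,w,\alpha)$. For $\lambda,\beta>0$, the relaxed Lagrangian is
\begin{equation}\label{lag}
L(x)=L_v(y,\alpha)+\lambda L_t(w,\alpha)+\frac{\beta}{2}\|y-w\|^2+P(\alpha),
\qquad P(\alpha)=\langle \mathrm{Softmax}(\alpha),\mathrm{Lat}\rangle .
\end{equation}
Here $\mathrm{Lat}$ is a fixed vector of latencies, and $\mathrm{Lat}=0$ gives the objective without latency penalty. The partial gradients are
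\begin{equation}\label{grad}
\begin{aligned}
\nabla_w L&=\lambda\nabla_w L_t(w,\alpha)+\beta(w-y),\\
\nabla_y L&=\nabla_y L_v(y,\alpha)+\beta(y-w),\\
\nabla_\alpha L&=\lambda\nabla_\alpha L_t(w,\alpha)+\nabla_\alpha L_v(y,\alpha)+\nabla P(\alpha).
\end{aligned}
\end{equation}

\subsection{RARTS algorithm}

With learning rates $\eta^t=(\eta^t_w,\eta^t_y,\eta^t_\alpha)$, one iteration consists of three steps:
\begin{equation}\label{ite}
\begin{aligned}
w^{t+1}&=w^t-\eta^t_w\,\nabla_w L(y^t,w^t,\alpha^t),\\
y^{t+1}&=y^t-\eta^t_y\,\nabla_y L(y^t,w^{t+1},\alpha^t),\\
\alpha^{t+1}&=\alpha^t-\eta^t_\alpha\,\nabla_\alpha L(y^{t+1},w^{t+1},\alpha^t).
\end{aligned}
\end{equation}
We abbreviate it as $x^{t+1}=T(x^t,\eta^t)$. For a block $i\in\{w,y,\alpha\}$, we regard $\nabla_i L$ as a vector in the full space, with zeros in the other two blocks. Then $T(\cdot,\eta)$ is the composition of the steps $x\mapsto x-\eta_i\nabla_i L(x)$ in the order $w,y,\alpha$.

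\subsection{Convergence analysis}

As in \cite{rarts}, let $\nabla L_v$ and $\nabla L_t$ be Lipschitz with positive constants $L_1$ and $L_2$. The gradient of $P$ is Lipschitz too, with a constant $L_3$ which is zero if $\mathrm{Lat}=0$. Indeed, the softmax probabilities satisfy $\partial p_j/\partial\alpha_k=p_j(\delta_{jk}-p_k)$ within each softmax group. The second derivatives of $P$ are therefore polynomials in the $p_j\in[0,1]$, hence bounded.

By (\ref{grad}), $\nabla L$ is continuous, and so $T$ is jointly continuous in $(x,\eta)$. Also by (\ref{grad}), $\nabla_i L$ is Lipschitz in its own block $i$ with the constant
\begin{equation}\label{K}
K_w=\lambda L_2+\beta,\qquad K_y=L_1+\beta,\qquad K_\alpha=L_1+\lambda L_2+L_3 .
\end{equation}
We call $\eta$ {\it admissible} if $0<\eta_i\le 1/K_i$ for each block $i$. Following \cite{rarts}, we call $L$ {\it coercive} if every set on which $L$ is bounded is a bounded set.

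\begin{theo}\label{main}
Let $L_t$ and $L_v$ have Lipschitz gradients, and let $x^t$ be generated by (\ref{ite}) with admissible learning rates.
\begin{enumerate}
\item[(a)] $L(x^{t+1})\le L(x^t)$ for all $t$, and the inequality is strict unless $\nabla L(x^t)=0$.
\item[(b)] If each of the three learning rates has a nonzero limit, then every cluster point $(\bar y,\bar w,\bar\alpha)$ of $(x^t)$ is a critical point of $L$, that is,
\begin{equation}\label{equil}
\begin{aligned}
\lambda\nabla_w L_t(\bar w,\bar\alpha)+\beta(\bar w-\bar y)&=0,\\
\nabla_y L_v(\bar y,\bar\alpha)+\beta(\bar y-\bar w)&=0,\\
\lambda\nabla_\alpha L_t(\bar w,\bar\alpha)+\nabla_\alpha L_v(\bar y,\bar\alpha)+\nabla_\alpha\langle\mathrm{Softmax}(\bar\alpha),\mathrm{Lat}\rangle&=0 .
\end{aligned}
\end{equation}
The last term is absent when there is no latency penalty.
\item[(c)] If in addition $L$ is lower bounded and coercive, then a subsequence of $(x^t)$ converges to such a point.
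\end{enumerate}
\end{theo}

\begin{proof}
(a) Fix a point $x$ and a block $i$, and put $g=\nabla_i L(x)$. If $g=0$, the step in block $i$ leaves $x$ in place. If $g\ne0$, the step strictly lowers $L$ at any admissible rate, because for $0\le s<1/K_i$,
\begin{equation}\label{slope}
\frac{d}{ds}L(x-sg)=-\|g\|^2+\langle \nabla_i L(x)-\nabla_i L(x-sg),\,g\rangle\le-(1-K_i s)\|g\|^2<0 .
\end{equation}
Thus no step raises $L$. If $L$ is unchanged by a whole iteration from $x$, then each step in turn starts at $x$, has zero partial gradient there, and stays at $x$. So for every $x$ and every admissible $\eta$,
\begin{equation}\label{strict}
L(T(x,\eta))\le L(x),\quad\text{with equality only if }\nabla L(x)=0 .
\end{equation}

(b) Let $x^{t_k}\to\bar x$ with $t_1<t_2<\cdots$, and let $\bar\eta=\lim\eta^t$, which is admissible. Since $t_{k+1}\ge t_k+1$, part (a) and continuity give
\begin{equation}\label{limit}
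L(\bar x)=\lim_{k\to\infty}L(x^{t_{k+1}})\le\lim_{k\to\infty}L\big(T(x^{t_k},\eta^{t_k})\big)=L(T(\bar x,\bar\eta)).
\end{equation}
By (\ref{strict}), $\nabla L(\bar x)=0$. By (\ref{grad}), this is the system (\ref{equil}).

(c) We have $\inf L\le L(x^t)\le L(x^0)$. By coercivity $(x^t)$ is bounded, so it has a cluster point.
\end{proof}

\begin{rem}[The original theorem is contained in Theorem \ref{main}]
Put $M=(1+\lambda)\max(L_1,L_2)$. The restrictions imposed in the proof in \cite{rarts} are
\[
\eta^t_w<\frac{1}{L_2+\beta+M},\qquad
\eta^t_y<\frac{1}{L_1+\beta+M},\qquad
\eta^t_\alpha<\frac{1}{L_1+L_2+L_3+M}.
\]
Since $M>\lambda L_2$, these bounds are smaller than $1/K_w$, $1/K_y$ and $1/K_\alpha$ respectively. That proof also obtains $x^{t+1}-x^t\to0$ as an intermediate step, which here is a consequence of the theorem. Under the hypotheses of (c), any subsequence has a further subsequence along which $x^t$ tends to a critical point $\bar x$, and along it $x^{t+1}\to T(\bar x,\bar\eta)=\bar x$.
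\end{rem}

\begin{rem}[Other learning rates]
The rates need not converge if they stay bounded away from zero: choose the subsequence in (b) so that $\eta^{t_k}$ converges too. The familiar larger range, a compact subset of $(0,2/K_i)$ for each block, is also available. The bound $-(1-K_is)\|g\|^2$ in (\ref{slope}) holds for all $s\ge0$, and its integral over $[0,\eta_i]$ is negative when $g\ne0$ and $0<\eta_i<2/K_i$. So (\ref{strict}) persists, and the rest of the proof is unchanged.
\end{rem}

\begin{rem}[Sufficient decrease is not used implicitly]
The argument (\ref{limit}) works in cases where no sufficient decrease inequality holds. Take $f(u)=\log\cosh u$ and the gradient step $u^+=u-2\tanh u$. For $u\ne0$ we have $|u^+|<|u|$, so the analogue of (\ref{strict}) holds, and (\ref{limit}) shows that every orbit tends to $0$. However, $f(u)-f(u^+)\sim\frac23u^4$ and $|u^+-u|^2\sim4u^2$ as $u\to0$. Hence no inequality $f(u)-f(u^+)\ge c\,|u^+-u|^2$ with $c>0$ holds near the limit.
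\end{rem}

\subsection{A solvable bilevel model}

The test problem of \cite{darts,rarts} has scalar variables, no latency, and the losses $L_v(y,\alpha)=\alpha y-2\alpha+1$ and $L_t(w,\alpha)=(w-\alpha)^2$. Here $L_1=1$ and $L_2=4$, so $(K_w,K_y,K_\alpha)=(4\lambda+\beta,\,1+\beta,\,1+4\lambda)$. The quadratic part of $L$ is strictly convex in $w$, and its minimum over $w$ is
\[
\alpha y+\frac{\lambda\beta}{2\lambda+\beta}(y-\alpha)^2
=\frac{(y+\alpha)^2}{4}+\frac{D\,(y-\alpha)^2}{4(2\lambda+\beta)},
\qquad D=4\lambda\beta-\beta-2\lambda .
\]
If $D>0$, the quadratic part is positive definite. Then $L$ is lower bounded and coercive, and its only critical point is the one computed in \cite{rarts}:
\[
(\bar\alpha,\bar w,\bar y)=D^{-1}\big(4\lambda\beta,\;4\lambda\beta-2\beta,\;4\lambda\beta-2\beta-4\lambda\big).
\]
For admissible rates with nonzero limits, Theorem \ref{main} and its proof show that the iterates are bounded and have no other cluster point. The whole sequence therefore converges to this point from any initialization.

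\section{Conclusion}

We have proved the RARTS convergence theorem from two facts: an iteration strictly lowers the Lagrangian unless it starts at a critical point, and it depends continuously on the point and on the learning rates. The form of the Lagrangian enters only through the continuity of its gradient and the constants (\ref{K}). The same proof therefore applies to any number of network copies, to any fixed order of updates, and to any other penalty with a Lipschitz gradient.

\end{document}
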